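\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\title{Sharp Cone Constraints for Group Effects\\ without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence functions and the one-step Newton approximation predict how a model
changes when a group of training points is deleted. Koh, Ang, Teo and Liang
proved that the actual change in the group's own loss lies in a cone determined
by the predicted change, up to an additive error of order $\lambda^{-3}$ in the
regularization strength. Later guarantees depend less on $\lambda$, but they
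need a lower bound on the Hessian over a region containing the retrained model.
Is such a bound necessary? We show that for logistic, softmax and Poisson
regression it is not. We prove cone constraints with no additive error for every
dimension, group size and $\lambda\ge0$. The nonlinearity enters through the
largest \emph{predicted} change in a retained training score. The lower side of
the cone holds however large this change is, and it gives an optimal criterion
for influence to underestimate. The upper side, and a bound on the Newton error
at every test point, hold when the change $\rho$ predicted by the Newton step is
below~$1$. This threshold is optimal. The constants in the upper bounds are
optimal for $\rho\le3/4$, and within a factor of two for $3/4<\rho<1$.
\end{abstract}

\section{Introduction}

Retraining a model to learn what a group of training points contributed is
expensive, and two shortcuts are in common use. The influence function
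\citep{hampel,kohliang} extrapolates from an infinitesimal down-weighting of the
group. The Newton approximation \citep{pregibon} takes one Newton step on the
retained data. \citet{koh} observed that influence tracks the actual effect even
for large groups, and that it usually falls short of it. Their main explanation
is a \emph{cone constraint} for the self-loss, which is the loss on the deleted
points. If $\I$ is its predicted change and $\I^*$ its actual change, then their
Propositions 1--3 give
\begin{equation}\label{eq:old}
\I-O(\lambda^{-3})\ \le\ \I^*\ \le\
\Bigl(1+\frac{\sigma_{\max}}{\lambda}\Bigr)
\Bigl(1+\frac{\sigma_{\max}}{2\lambda}\Bigr)\I+O(\lambda^{-3}).
\end{equation}
Here $\lambda$ is the ridge parameter and $\sigma_{\max}$ is the top eigenvalue
of the unregularized Hessian.

The remainder in \eqref{eq:old} grows with the sizes of the dataset and of the
group, and it is infinite without regularization. It comes in part from the
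error of the Newton step. \citet{rh} have since bounded that error using strong
convexity only in an ellipsoid around the Newton iterate. But deleting a large
group can move a few training scores very far. In high dimension, an ellipsoid
that covers the error can also reach places where the curvature has collapsed.
Can one control the actual effect with no curvature bound near the retrained
model?

We show that one can. Let $r$ and $\rho$ be the largest changes in a retained
training score that are predicted by influence and by the Newton step,
respectively. For logistic, softmax and Poisson regression we prove
\begin{equation}\label{eq:new}
\frac1r\log\Bigl(1+\frac{r}{1-\gamma}\Bigr)\,\I\ \le\ \I^*\ \le\
(1+\eta)\bigl(C(\rho)+\eta K(\rho)\bigr)\,\I .
\end{equation}
The numbers $\gamma$ and $\eta$ measure the group's share of the curvature. The
functions $C(\rho)=1+\rho/2+\cdots$ and $K(\rho)=1/2+\rho/3+\cdots$ are explicit
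and are finite for $\rho<1$. The left side shows that influence underestimates
whenever $r\le2\gamma$. At $\rho=0$ the right side is the polynomial in
\eqref{eq:old}, with $\sigma_{\max}/\lambda$ replaced by a quantity that stays
finite at $\lambda=0$. We also bound the Newton error at every test point, and
we give a version for general convex losses that recovers \eqref{eq:old}.

Finally, we construct logistic regression problems that match these bounds. They
determine the exact range of the actual change along the group's gradient,
relative to its Newton prediction, for every $\rho<1$. The largest ratio occurs
in one dimension up to $\rho_0\approx0.883$. Beyond $\rho_0$ it occurs in two
dimensions, in problems where one training score moves arbitrarily far. We also
give problems on which \eqref{eq:new} is arbitrarily narrow while the hypotheses
of \citet{rh} fail for every ellipsoid.

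\section{Background and problem setup}

Let $\ell_1,\dots,\ell_n$ be convex $C^2$ losses on $\R^d$, let $\lambda\ge0$,
and let $W\subseteq\{1,\dots,n\}$ be the group to delete. The retained objective
and the self-loss are
\[
R(\theta)=\sum_{i\notin W}\ell_i(\theta)+\frac\lambda2\|\theta\|_2^2,
\qquad S(\theta)=\sum_{i\in W}\ell_i(\theta).
\]
Let $\theta_0$ minimize $R+S$, and put
\[
g=\nabla S(\theta_0)=-\nabla R(\theta_0),\quad H_R=\nabla^2R(\theta_0),\quad
H_S=\nabla^2S(\theta_0),\quad H=H_R+H_S .
\]
We assume that $H_R$ is invertible, so that the Newton step is defined. We also
assume $g\ne0$, since otherwise deletion has no effect. A \emph{retrained model}
is any minimizer $\theta_0+\Delta$ of $R$. When $\lambda=0$ there may be none.
We write $\|z\|_M=\sqrt{z^\top Mz}$.

\subsection{Influence functions and the Newton step}

The influence and Newton predictions of $\Delta$ are
\[
u=H^{-1}g\qquad\text{and}\qquad v=H_R^{-1}g,
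\]
and we set $\nu^2=g^\top v$. For a test prediction $x^\top\theta$, the actual
effect is $x^\top\Delta$ and its two approximations are $x^\top u$ and
$x^\top v$. For the self-loss, the influence and the actual effect are
\[
\I=g^\top u,\qquad \I^*=S(\theta_0+\Delta)-S(\theta_0).
\]
We will work with the nonnegative Taylor remainders
\[
\Phi(\delta)=R(\theta_0+\delta)-R(\theta_0)+g^\top\delta,\qquad
\Psi(\delta)=S(\theta_0+\delta)-S(\theta_0)-g^\top\delta .
\]
Every retrained model satisfies
\begin{equation}\label{eq:opt}
\nabla\Phi(\Delta)=g,\qquad \Phi(\Delta)\le g^\top\Delta,\qquad
\I^*=g^\top\Delta+\Psi(\Delta).
\end{equation}

\subsection{Assumptions on the loss}

\begin{assumption}[Self-bounded remainder]\label{as:gen}
There is a seminorm $N$ on $\R^d$ such that
$|z^\top(\nabla\Phi(\delta)-H_R\delta)|\le N(z)\,\Phi(\delta)$ for all
$z,\delta\in\R^d$.
\end{assumption}

This holds when $R$ is $C^3$ and quasi-self-concordant, meaning that
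$|\nabla^3R[z,\delta,\delta]|\le N(z)\,\delta^\top\nabla^2R\,\delta$ everywhere.
To see this, evaluate the inequality at $\theta_0+t\delta$ and integrate against
$(1-t)\,dt$ on $[0,1]$. It also holds in the setting of \citet{koh}, where
$\lambda>0$ and each $\nabla^2\ell_i$ is $C_H$-Lipschitz. There the left side is
at most $\frac12nC_H\|z\|_2\|\delta\|_2^2$ and
$\Phi(\delta)\ge\frac\lambda2\|\delta\|_2^2$, so
$N(z)=nC_H\|z\|_2/\lambda$ works.

Our optimal constants are for the following models.

\begin{assumption}[Generalized linear models]\label{as:glm}
One of the following holds.
\begin{itemize}
\item[(L)] $\ell_i(\theta)=\phi_i(x_i^\top\theta)$, where $\phi_i$ is $C^3$,
$\phi_i''>0$ and $|\phi_i'''|\le\phi_i''$. We set
$N(z)=\max_{i\notin W}|x_i^\top z|$ and $h_i=\phi_i''(x_i^\top\theta_0)$.
\item[(M)] $\ell_i(\theta)=-\log p_{iy_i}(\theta)$, where
$p_{iy}(\theta)\propto\exp(x_{iy}^\top\theta)$ over finitely many labels $y$. We
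set $N(z)=\max_{i\notin W,\,y}|z^\top\nabla\log p_{iy}(\theta_0)|$.
\end{itemize}
\end{assumption}

Case (L) includes the logistic, Poisson and exponential losses, and case (M) is
softmax regression. By a \emph{score} we mean a linear predictor in (L) and a
log-probability in (M). Both cases satisfy Assumption~\ref{as:gen}
(Lemma~\ref{lem:reduce}). Under either assumption we define
\[
\rho=N(v),\qquad r=N(u).
\]
Both can be computed without retraining.

\subsection{Relation to prior work}\label{sec:prior}

Proposition 1 of \citet{koh} bounds the Newton error by a multiple of
$n|W|^2/\lambda^3$.\footnote{They state it with $\sigma_{\min}+\lambda$ in place
of $\lambda$, where $\sigma_{\min}$ is the least eigenvalue of the unregularized
full-data Hessian. We use $\lambda$ because $R$ is in general only
$\lambda$-strongly convex.} Related bounds for approximate cross-validation
\citep{giordano,rad,stephenson} likewise use regularization, or a curvature
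bound on a region that contains the retrained model.

The strongest general result for groups that we know is the main theorem of
\citet{rh}. It assumes that for some $\Sigma\succ0$ and some radius $r_0$,
\begin{equation}\label{eq:rh}
\begin{gathered}
\nabla^2R(\theta)\succeq\Sigma/C_{\rm op}\quad\text{whenever }
\|\theta-\theta_0-v\|_\Sigma\le r_0,\\
\|(\nabla^2R(\theta_0+tv)-H_R)v\|_{\Sigma^{-1}}\le C_h\quad(0\le t\le1),
\qquad C_hC_{\rm op}<r_0,
\end{gathered}
\end{equation}
and concludes that $\|\Delta-v\|_\Sigma\le C_hC_{\rm op}$. They deduce tight
rates, up to logarithms, for Gaussian logistic regression with
$|W|,d\ll\sqrt n$. Their theorem allows losses outside our classes. Within our
classes we need no ellipsoid, and Proposition~\ref{prop:sep} shows that this
covers new cases.

Quasi-self-concordance is due to \citet{bach}. In case (L), put
$B=\max_{i\notin W}\|x_i\|_2/\sqrt{\lambda_{\min}(H_R)}$. Proposition 2 of that
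paper gives $\|\Delta-v\|_{H_R}\le4B\nu^2$ when $B\nu\le1/2$. Smallness
conditions involving the least eigenvalue also appear in \citet{sun},
\citet{doikov} and, for reweighted data, \citet{cheng}. We always have
$\rho\le B\nu$, and the two can differ by an arbitrarily large factor.

Several ingredients of our proofs are known. The Taylor estimate behind
Assumption~\ref{as:gen} is a step in the proof of Lemma 2.7 of \citet{doikov}.
There it is then bounded by a factor exponential in $\|\delta\|$, whereas we
keep it in terms of $\Phi$. Newton steps are measured in a maximum norm by
\citet{cohen}. For log-linear models, existence of the retrained model when
$\rho<1$ can also be derived from the criterion of \citet{haberman}. Exact
worst-case analyses of Newton-type steps are given by \citet{hildebrand} for
self-concordant functions and by \citet{rubbens} for univariate
quasi-self-concordant ones. To our knowledge, the bounds below in terms of $\rho$
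and $r$ in arbitrary dimension are new, as is their optimality.

\section{Theoretical analysis}

The starting point is a short calculation. Take $\delta=\Delta$ and
$z=H_R^{-1}x$ in Assumption~\ref{as:gen}. Since $\nabla\Phi(\Delta)=H_Rv$,
\begin{equation}\label{eq:key}
|x^\top(\Delta-v)|\le N(H_R^{-1}x)\,\Phi(\Delta)\qquad\text{for every }x\in\R^d.
\end{equation}
The unknown $\Delta$ appears on the right. However, the choice $x=g$ closes the
inequality:
\begin{equation}\label{eq:close}
|g^\top\Delta-\nu^2|\le\rho\,\Phi(\Delta)\le\rho\,g^\top\Delta .
\end{equation}
Hence $\Phi(\Delta)\le\nu^2/(1-\rho)$ when $\rho<1$, and we have not had to
locate the retrained model. The results below sharpen and extend this
calculation. Proofs are in Appendix~\ref{app:proofs}, and the matching examples
are in Appendix~\ref{app:examples}.

\subsection{A sharp bound on the error of the Newton step}

Let $\zeta\approx2.545$ be the unique positive root of
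$\zeta-2=e^{1/\zeta-1}$, and let
$\rho_0=1-(\zeta-2)^2/\zeta\approx0.883$. Define
\[
C(\rho)=\begin{cases}
\dfrac{-\log(1-\rho)}{\rho},&\rho\le\rho_0,\\[2ex]
\dfrac{-\log(1-\rho_0)}{\rho}+\dfrac{\rho-\rho_0}{\rho(1-\rho)},&\rho_0<\rho<1,
\end{cases}
\qquad
K(\rho)=\begin{cases}
\dfrac{-\log(1-\rho)-\rho}{\rho^2},&\rho\le\frac34,\\[2ex]
C(\rho),&\frac34<\rho<1.
\end{cases}
\]
Throughout, expressions at $\rho=0$ or $r=0$ are defined by continuity.

\begin{theorem}\label{thm:newton}
Under Assumption~\ref{as:glm}, every retrained model satisfies
\begin{equation}\label{eq:Alow}
g^\top\Delta\ge\frac{\log(1+\rho)}{\rho}\,\nu^2 .
\end{equation}
If $\rho<1$, then a retrained model exists, and
\begin{gather}
g^\top\Delta\le C(\rho)\,\nu^2,\label{eq:Aup}\\
\Phi(\Delta)\le K(\rho)\,\nu^2,\qquad
|x^\top(\Delta-v)|\le K(\rho)\,\nu^2\,N(H_R^{-1}x)
\quad\text{for every }x\in\R^d.\label{eq:err}
\end{gather}
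Under Assumption~\ref{as:gen} alone, the same statements hold with $K$ and $C$
replaced by $\bar K(\rho)=\frac{3+\rho}{6(1-\rho)}$ and
$\bar C(\rho)=1+\rho\bar K(\rho)$.
\end{theorem}

Under Assumption~\ref{as:glm}, every right side is computed at $\theta_0$. In
case (L), the last bound says that $\Delta$ lies in the polytope
\[
v+K(\rho)\,\nu^2\operatorname{conv}\{\pm H_R^{-1}x_i:\ i\notin W\}.
\]
The effect on any convex evaluation function, such as a test loss or the
self-loss, can therefore be bounded above by checking at most $2n$ points. The
bound also gives $\|\Delta-v\|_{H_R}\le K(\rho)B\nu^2$. Under the hypothesis
$B\nu\le1/2$ of \citet{bach}, this lowers the constant from $4$ to $0.78$. It
remains valid for arbitrarily large $B\nu$, provided that $\rho<1$.

If some predicted changes exceed $1$, a bound is still available from any other
way of writing $g$ with small coefficients.

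\begin{proposition}\label{prop:beyond}
In case (L), suppose that $g=\sum_{i\notin W}h_i\beta_ix_i+\lambda z$ with
$|\beta_i|\le\tau<1$. Then a retrained model exists, and
\[
\Phi(\Delta)\le g^\top\Delta\le
\frac{\sum_{i\notin W}h_i\beta_i^2+\lambda\|z\|_2^2}{1-\tau}.
\]
\end{proposition}

This can be substituted into \eqref{eq:key}. When $\lambda>0$ it applies to
every group: clip each $x_i^\top v$ to $[-\frac12,\frac12]$ to get $\beta_i$,
and solve for $z$.

\subsection{A cone constraint for self-loss with no remainder}

We measure the group's share of the curvature in two ways:
\[
\gamma=\frac{u^\top H_Su}{u^\top Hu}\in[0,1),\qquad
\eta=\sup\Bigl\{\frac{\Psi(\delta)}{\Phi(\delta)}:\
\delta\ne0,\ R(\theta_0+\delta)\le R(\theta_0)\Bigr\}.
\]
For a single point in case (L), $\gamma$ is the usual leverage. The ratio $\eta$
is at most any $\eta'$ for which $\nabla^2S\preceq\eta'\nabla^2R$ on this
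sublevel set. For example, suppose that in logistic regression the group
contains at most a fraction $\alpha$ of the points with each feature vector.
Then $\eta\le\alpha/(1-\alpha)$ for every $\lambda\ge0$, whichever labels the
group selects.

\begin{theorem}\label{thm:cone}
Under Assumption~\ref{as:glm}, every retrained model satisfies
\begin{equation}\label{eq:conelow}
\I^*\ \ge\ \frac1r\log\Bigl(1+\frac r{1-\gamma}\Bigr)\,\I .
\end{equation}
In particular, $\I^*\ge\I$ whenever $\gamma\ge1-r/(e^r-1)$, which holds if
$r\le2\gamma$. If $\rho<1$, then $\eta<\infty$ and
\begin{equation}\label{eq:coneup}
\I^*\ \le\ (1+\eta)\bigl(C(\rho)+\eta K(\rho)\bigr)\,\I .
\end{equation}
Under Assumption~\ref{as:gen} alone, every retrained model satisfies
$\I^*\ge\frac{\log(1+\rho)}{\rho(1-\gamma)}\,\I$, and for $\rho<1$ the bound
\eqref{eq:coneup} holds with $\bar C$ and $\bar K$.
\end{theorem}

The lower bound uses only the vector $u$ that the influence calculation already
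produces. It reflects two competing effects. Deleting the group removes a
fraction $\gamma$ of the curvature, so the model moves farther than predicted.
The retained losses may also become more curved along the way, at a rate
governed by $r$, so the model stops earlier. Underestimation is guaranteed when
the first effect dominates.

The general versions contain the earlier results. In the setting of \citet{koh},
strong convexity gives $\Phi(\Delta)\le g^\top\Delta\le\|g\|_2^2/\lambda$. Then
\eqref{eq:key} yields $\|\Delta-v\|_2\le nC_H\|g\|_2^2/\lambda^3$, which implies
their Newton bound. The sublevel set defining $\eta$ lies in
$\{\|\delta\|_2\le2\|g\|_2/\lambda\}$, so
\[
\rho\le\frac{nC_H\|g\|_2}{\lambda^2},\qquad
\eta\le\frac{\sigma_{\max}}\lambda+\frac{2|W|C_H\|g\|_2}{3\lambda^2},\qquad
\I\le\frac{\|g\|_2^2}{\lambda}.
\]
Substituting these into Theorem~\ref{thm:cone} gives \eqref{eq:old}.

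\subsection{Influence and actual effect on individual predictions}

Proposition 4 of \citet{koh} relates influence to the Newton step when the group
consists of copies of one point. Theorem~\ref{thm:newton} turns that relation
into a cone for the actual held-out prediction.

\begin{corollary}\label{cor:loo}
In case (L), suppose that all points of $W$ have the same feature vector $x_W$.
Then $v=u/(1-\gamma)$ and $\rho=r/(1-\gamma)$. If $\rho<1$, then
\[
\frac{\log(1+\rho)}{\rho(1-\gamma)}\ \le\ \frac{x_W^\top\Delta}{x_W^\top u}\
\le\ \frac{C(\rho)}{1-\gamma}.
\]
\end{corollary}

For $W=\{j\}$ we have
$r=|\phi_j'(x_j^\top\theta_0)|\max_{i\ne j}|x_i^\top H^{-1}x_j|$. Thus the
leverage and the off-diagonal products $x_i^\top H^{-1}x_j$ certify a
leave-one-out prediction, with no assumption on the distribution of the data.

For general groups, \citet{koh} showed that no cone holds at every test point.
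We show that an approximate cone does hold at most retained points. The tool is
a fourth-order description of the Newton error.

\begin{proposition}\label{prop:fourth}
In case (L), suppose that $\rho<1$. Put $\tilde\theta=\theta_0+v$,
$\tilde H=\nabla^2R(\tilde\theta)$,
$\tilde h_i=\phi_i''(x_i^\top\tilde\theta)$, $\xi=\Delta-v$ and
\[
Q=\frac1{1-\rho^2}\sum_{i\notin W}\tilde h_i\,(x_i^\top v)^4 .
\]
Then, for every $x\in\R^d$,
\[
\sum_{i\notin W}\tilde h_i\frac{(x_i^\top\xi)^2}{1+|x_i^\top\xi|}
+\lambda\|\xi\|_2^2\le Q,
\qquad
\bigl|x^\top\xi+x^\top\tilde H^{-1}\nabla R(\tilde\theta)\bigr|
\le Q\,N(\tilde H^{-1}x).
\]
\end{proposition}

The second inequality retains any cancellation among training points in
$\nabla R(\tilde\theta)$. The constant $C_h$ in \eqref{eq:rh} can benefit from
such cancellation, while the worst-case bound \eqref{eq:err} cannot.

Give retained point $i$ the mass $h_i(x_i^\top v)^2/\nu^2$, which is its share
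of the predicted movement. These masses sum to $1-\lambda\|v\|_2^2/\nu^2$. Let
$\bar\gamma$ be the largest eigenvalue of $H^{-1}H_S$.

\begin{corollary}\label{cor:most}
In case (L), let $\rho\le1/2$ and $0<\epsilon\le1/2$. Outside a set of retained
points of mass at most $(5\rho^2+\bar\gamma^2)/\epsilon^2$,
\[
\frac{1-\epsilon}{1+\epsilon}\le\frac{x_i^\top\Delta}{x_i^\top u}
\le\frac{1+\epsilon}{1-\epsilon}.
\]
\end{corollary}

\subsection{Optimality of the bounds}

Call a bound \emph{tight} at given parameter values if there is a sequence of
problems along which the parameters tend to those values and the ratio of the
two sides tends to~$1$.

\begin{theorem}\label{thm:sharp}
The following hold already for binary logistic regression with $\lambda=0$ and
$d\le2$.
\begin{enumerate}
\item[(a)] The lower bound \eqref{eq:conelow} is tight for all $r>0$ and
$\gamma\in[0,1)$, and \eqref{eq:Alow} is tight for all $\rho>0$.
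\item[(b)] The upper bound \eqref{eq:Aup} is tight for all $\rho\in(0,1)$.
\item[(c)] The bounds \eqref{eq:err} (with $x=g$) and \eqref{eq:coneup} are
tight for all $\rho\in(0,3/4]$ and $\eta\ge0$. For $3/4<\rho<1$ they cannot be
improved by more than a factor of $2$, and this factor tends to $1$ as
$\rho\to1$.
\item[(d)] For every $n\ge2$ there is a problem with $\rho=n/(n-1)$ and no
retrained model.
\end{enumerate}
\end{theorem}

By (a), the criterion for underestimation in Theorem~\ref{thm:cone} is the best
possible in terms of $r$ and $\gamma$. Without it, influence can overestimate
the self-loss effect by any factor. By (b) and (d), the threshold $\rho<1$
cannot be raised.

The last result shows that our bounds reach problems to which \eqref{eq:rh} does
not apply.

\begin{proposition}\label{prop:sep}
Fix an integer $m\ge2$. For all large $d$ there is an unregularized logistic
regression problem with $|W|/n=1/(3m)$, $r=1/m$, $\rho=3/(3m-1)$ and
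$\eta=1/(3m-1)$, for which no $\Sigma,r_0,C_{\rm op},C_h$ satisfy
\eqref{eq:rh}. In this problem $B\nu=\rho\sqrt d$.
\end{proposition}

On these problems Theorem~\ref{thm:cone} gives $\I^*/\I=1+O(1/m)$, uniformly
in~$d$.

\section{Discussion}

For the standard generalized linear models, the cone constraint of \citet{koh}
needs neither strong regularization nor a stable Hessian. It is enough that no
retained score is predicted to move by one unit or more. The lower side of the
cone needs no smallness condition at all.

Some questions remain open. We have not found the optimal $K(\rho)$ for
$3/4<\rho<1$. Our results are also worst-case statements, and they do not fully
explain the strong correlations that \citet{koh} observed on test predictions,
particularly for groups with $\rho\ge1$. Theorem~\ref{thm:sharp} shows that an
upper bound in that regime must use more about the data than $\rho$ and $\eta$.
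Proposition~\ref{prop:beyond} suggests studying the whole distribution of the
predicted changes in place of their maximum.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Notation}

Write $A=g^\top\Delta$ and $D=\Phi(\Delta)$. The proofs of
Theorems~\ref{thm:newton} and~\ref{thm:cone} use only that $N(v)\le\rho$ and
$N(u)\le r$. We may therefore take $\rho,r>0$ and obtain the zero cases as
limits.

A \emph{profile} is a $C^3$ function $\varphi:\R\to\R$ with
$\varphi(0)=\varphi'(0)=0$, $\varphi''(0)=1$ and $|\varphi'''|\le\varphi''$. By
Gr\"onwall's inequality, $\varphi''$ is positive and $\log\varphi''$ is
$1$-Lipschitz. Integrating shows that $\varphi'(b)$ has the sign of $b$ and that,
for all real $b$,
\begin{equation}\label{eq:prof}
1-e^{-|b|}\le|\varphi'(b)|\le e^{|b|}-1,
\qquad 1-e^{-b}\le\varphi'(b)\le e^b-1 .
\end{equation}
Taylor's formula gives
\begin{equation}\label{eq:self}
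|\varphi'(b)-b|=b^2\Bigl|\int_0^1(1-s)\varphi'''(sb)\,ds\Bigr|
\le b^2\int_0^1(1-s)\varphi''(sb)\,ds=\varphi(b).
\end{equation}
Finally, put $t_0=\log\zeta+1-2/\zeta$. The equation defining $\zeta$ gives
\begin{equation}\label{eq:t0}
(t_0-\log\zeta)(\zeta-2)=\frac{(\zeta-2)^2}{\zeta}=e^{-1-t_0}=1-\rho_0 .
\end{equation}

\subsection{Reducing to scalar inequalities}

The first lemma writes every quantity of interest as a scalar expectation. This
is the step that removes the dimension.

\begin{lemma}\label{lem:reduce}
Assumption~\ref{as:glm} implies Assumption~\ref{as:gen} with the same $N$.
Moreover, under Assumption~\ref{as:glm}, let $z\ne0$ and $\delta$ be in $\R^d$,
let $m=z^\top H_Rz$, and let $\tau>0$ satisfy $N(z)\le\tau$. Then there are
numbers $0\le D_0\le A_0$ and a finitely supported random pair $(b,\varphi)$,
consisting of a real number and a profile, such that
\begin{align*}
z^\top H_R\delta&=\frac m\tau\,\E[b], &
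\delta^\top\nabla\Phi(\delta)&=\frac m{\tau^2}\bigl(\E[b\varphi'(b)]+A_0\bigr),\\
z^\top\nabla\Phi(\delta)&=\frac m\tau\,\E[\varphi'(b)], &
\Phi(\delta)&=\frac m{\tau^2}\bigl(\E[\varphi(b)]+D_0\bigr).
\end{align*}
\end{lemma}

\begin{proof}
We first find finitely many terms $(w_j,a_j,b_j,\varphi_j)$, with $w_j>0$ and
$\varphi_j$ a profile, such that
\begin{equation}\label{eq:rep}
\begin{gathered}
m=\sum_jw_ja_j^2,\qquad z^\top H_R\delta=\sum_jw_ja_jb_j,\qquad
z^\top\nabla\Phi(\delta)=\sum_jw_ja_j\varphi_j'(b_j),\\
\delta^\top\nabla\Phi(\delta)=\sum_jw_jb_j\varphi_j'(b_j),\qquad
\Phi(\delta)=\sum_jw_j\varphi_j(b_j).
\end{gathered}
\end{equation}
Each term will have either $|a_j|\le N(z)$ or $\varphi_j(s)=s^2/2$. The
identities are additive, so we treat each summand of $R$ separately.

If $\lambda>0$, the regularizer contributes $(\lambda,z_k,\delta_k,s^2/2)$ for
each coordinate $k$. In case (L), a retained point contributes
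$(h_i,x_i^\top z,x_i^\top\delta,\varphi_i)$, where
\[
\varphi_i(s)=\bigl(\phi_i(x_i^\top\theta_0+s)-\phi_i(x_i^\top\theta_0)
-s\,\phi_i'(x_i^\top\theta_0)\bigr)/h_i .
\]
In case (M), fix a retained point. Put $p_y=p_{iy}(\theta_0)$,
$q_y=p_{iy}(\theta_0+\delta)$ and $\bar x=\sum_yp_yx_{iy}$. Each label $y$
contributes
\[
w_y=p_y,\qquad a_y=z^\top(x_{iy}-\bar x),\qquad b_y=\log(q_y/p_y),\qquad
\varphi_y(s)=e^s-1-s .
\]
To check this, note that $x_{iy}-\bar x=\nabla\log p_{iy}(\theta_0)$ and that
the Hessian of $\ell_i$ at $\theta_0$ is the covariance of $x_{iy}$ under $p$.
The gradient of $\ell_i$ changes by $\sum_y(q_y-p_y)x_{iy}$, and
$q_y-p_y=p_y\varphi_y'(b_y)$. The Taylor remainder of $\ell_i$ is
$-\sum_yp_yb_y$. The five identities follow because $b_y-x_{iy}^\top\delta$ does
not depend on $y$, $\sum_yp_ya_y=0$, and $\sum_y(q_y-p_y)=0$.

Assumption~\ref{as:gen} now follows from \eqref{eq:rep} and \eqref{eq:self},
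since quadratic terms have $\varphi_j'(b_j)=b_j$.

For $a_j\ne0$ put $s_j=a_j/\tau$. With probability $w_ja_j^2/m$, let
$b=b_j/s_j$ and $\varphi(s)=\varphi_j(s_js)/s_j^2$. This $\varphi$ is a profile,
because either $|s_j|\le1$ or $\varphi_j$ is quadratic. Substituting into
\eqref{eq:rep} gives the four formulas, where $A_0$ and $D_0$ collect the terms
with $a_j=0$. Convexity gives $0\le\varphi_j(b_j)\le b_j\varphi_j'(b_j)$, so
$0\le D_0\le A_0$.
\end{proof}

The optimal constants come from the next two inequalities.

\begin{lemma}\label{lem:scalar}
Let $\varphi$ be a profile and let $b\in\R$.
\begin{enumerate}
\item[(i)] If $t\le t_0$, then $(b-t)(1-\varphi'(b))\le e^{-1-t}$.
\item[(ii)] If $0<\rho\le3/4$ and $t=-\log(1-\rho)-\rho$, then
$(b-t)(1-\varphi'(b))\le(1-\rho)(b-\varphi(b))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $b\ge t$, then \eqref{eq:prof} bounds the left side by
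$(b-t)e^{-b}\le e^{-1-t}$. If $b<t$, it bounds the left side by
$(t-b)(e^b-2)\le\max\{0,F(b)\}$, where $F(b)=(t_0-b)(e^b-2)$. We have
$F'(b)=e^b(t_0-b-1+2e^{-b})$. The second factor is decreasing and vanishes at
$b=\log\zeta$. By \eqref{eq:t0},
$F(b)\le F(\log\zeta)=e^{-1-t_0}\le e^{-1-t}$.

(ii) Here $0\le t\le\log4-3/4<\log2$. The function $U(s)=s-\varphi(s)$ is
concave, with $U(0)=0$ and $U'(0)=1$. We must show that
$(1-\rho)U(b)\ge(b-t)U'(b)$. There are three cases.

Suppose that $b\le0$. Concavity gives $U'(b)\ge1$ and $U(b)\ge bU'(b)$. The
claim follows from $(1-\rho)b\ge b-t$.

Suppose that $b>0$ and $U'(b)\ge0$. The function $U'+U''$ vanishes at $0$ and
has derivative $-(\varphi''+\varphi''')\le0$. So $e^sU'(s)$ is nonincreasing on
$[0,\infty)$, and
\[
U(b)=\int_0^bU'(s)\,ds\ge(e^b-1)U'(b).
\]
The inequality $e^s\ge1+s$ at $s=b+\log(1-\rho)$ gives
$(1-\rho)(e^b-1)\ge b-t$, and the claim follows.

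Suppose that $b>0$ and $U'(b)<0$. Then $U'(b_0)=0$ for some $b_0\in(0,b)$, and
$U(b_0)\ge0$. Since $1=\varphi'(b_0)\le e^{b_0}-1$, we have $b_0\ge\log2>t$.
Concavity gives $U(b)\ge U(b_0)+(b-b_0)U'(b)\ge(b-b_0)U'(b)$. The claim follows
because $(1-\rho)(b-b_0)\le b-t$ and $U'(b)<0$.
\end{proof}

\subsection{The error of the Newton step}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
The first two steps use only Assumption~\ref{as:gen}.

\emph{Existence.} Taking $z=v$ gives
$\rho\Phi(\delta)+v^\top\nabla\Phi(\delta)\ge g^\top\delta$ for all $\delta$.
Therefore
\[
-\frac d{dt}\bigl[e^{-\rho t}\Phi(\delta-tv)\bigr]
\ge e^{-\rho t}(g^\top\delta-t\nu^2).
\]
Integrating over $t\ge0$ and using $\Phi\ge0$ yields
$\Phi(\delta)\ge g^\top\delta/\rho-\nu^2/\rho^2$. Hence
\[
R(\theta_0+\delta)-R(\theta_0)=\Phi(\delta)-g^\top\delta
\ge(1-\rho)\Phi(\delta)-\nu^2/\rho .
\]
Since $\Phi$ is convex, has its minimum $0$ at the origin, and has Hessian
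$H_R\succ0$ there, there is a $c>0$ with
\begin{equation}\label{eq:growth}
\Phi(\delta)\ge c\min\{\|\delta\|_2^2,\|\delta\|_2\}\qquad\text{for all }\delta.
\end{equation}
So for $\rho<1$ the sublevel sets of $R$ are compact, and a minimizer exists.

\emph{General constants.} Let $f(t)=\Phi(tv)$. Assumption~\ref{as:gen} gives
$f'(t)\le t\nu^2+\rho f(t)$, so $f(t)\le\nu^2(e^{\rho t}-1-\rho t)/\rho^2$ for
$t\ge0$. The vector $\Delta$ maximizes $g^\top\delta-\Phi(\delta)$. Comparing it
with $\delta=tv$ at $t=\log(1+\rho)/\rho$ gives
\[
A-D\ge\omega\nu^2,\qquad
\omega=\frac{(1+\rho)\log(1+\rho)-\rho}{\rho^2}
=\frac1{\rho^2}\int_0^\rho\log(1+s)\,ds\ge\frac12-\frac\rho6 .
\]
By \eqref{eq:close}, $A\ge\nu^2-\rho D\ge\nu^2-\rho A+\rho\omega\nu^2$, which
rearranges to \eqref{eq:Alow}. Likewise $D+\omega\nu^2\le A\le\nu^2+\rho D$. For
$\rho<1$ this gives $D\le\bar K(\rho)\nu^2$, and then $A\le\bar C(\rho)\nu^2$.

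\emph{Optimal constants.} Under Assumption~\ref{as:glm}, apply
Lemma~\ref{lem:reduce} with $z=v$, $\delta=\Delta$ and $\tau=\rho<1$. Here
$m=v^\top\nabla\Phi(\Delta)=\nu^2$ and
$v^\top H_R\Delta=\Delta^\top\nabla\Phi(\Delta)=A$. The four formulas become
\[
\frac A{\nu^2}=\frac{\E[b]}\rho,\qquad \E[\varphi'(b)]=\rho,\qquad
\E[b\varphi'(b)]+A_0=\rho\,\E[b],\qquad
\frac D{\nu^2}=\frac{\E[\varphi(b)]+D_0}{\rho^2}.
\]
The middle two imply that, for every real $t$,
\begin{equation}\label{eq:moment}
\E\bigl[(b-t)(1-\varphi'(b))\bigr]=(1-\rho)(\E[b]-t)+A_0 .
\end{equation}
Put $\rho'=\min\{\rho,\rho_0\}$ and take $t=-1-\log(1-\rho')$, which is at most
$t_0$ by \eqref{eq:t0}. Lemma~\ref{lem:scalar}(i) gives
\[
\E[b]\le t+\frac{e^{-1-t}}{1-\rho}
=-\log(1-\rho')+\frac{\rho-\rho'}{1-\rho}=\rho\,C(\rho),
\]
which is \eqref{eq:Aup}.

If $\rho\le3/4$, take $t=-\log(1-\rho)-\rho$ in \eqref{eq:moment}.
Lemma~\ref{lem:scalar}(ii) gives $\E[\varphi(b)]+A_0/(1-\rho)\le t$. Since
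$0\le D_0\le A_0$, this proves $D\le K(\rho)\nu^2$. If $\rho>3/4$, the same
conclusion follows from $D\le A$. In all cases, the bound on
$|x^\top(\Delta-v)|$ follows from \eqref{eq:key}.
\end{proof}

Propositions~\ref{prop:beyond} and~\ref{prop:fourth} both follow from one lemma,
applied at different base points. All sums over $i$ below run over retained
points.

\begin{lemma}\label{lem:cert}
In case (L), let $\theta'\in\R^d$ and $h_i'=\phi_i''(x_i^\top\theta')$. Suppose
that $-\nabla R(\theta')=\sum_ih_i'\beta_ix_i+\lambda z$ with
$|\beta_i|\le\tau<1$, and put $V=\sum_ih_i'\beta_i^2+\lambda\|z\|_2^2$. Then $R$
has a minimizer. Writing it as $\theta'+\delta$, with $b_i=x_i^\top\delta$,
\[
\sum_ih_i'\frac{b_i^2}{1+|b_i|}+\lambda\|\delta\|_2^2\ \le\
-\nabla R(\theta')^\top\delta\ \le\ \frac V{1-\tau}.
\]
\end{lemma}

\begin{proof}
Let $\varphi_i$ be the profile of $\phi_i$ at $\theta'$, defined as in
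Lemma~\ref{lem:reduce}. Existence is clear if $\lambda>0$. If $\lambda=0$, the
retained features span $\R^d$ because $H_R\succ0$. By \eqref{eq:prof},
$\varphi_i(s)\ge|s|-1$. So for every $\delta$,
\[
R(\theta'+\delta)-R(\theta')\ge\sum_ih_i'\bigl((1-\tau)|x_i^\top\delta|-1\bigr),
\]
and $R$ is coercive.

At a minimizer,
$-\nabla R(\theta')^\top\delta=\sum_ih_i'b_i\varphi_i'(b_i)+\lambda\|\delta\|_2^2$.
The first inequality follows from
$|\varphi_i'(s)|\ge1-e^{-|s|}\ge|s|/(1+|s|)$. For the second, put
$T=\sum_ih_i'|\beta_i||b_i|+\lambda\|z\|_2\|\delta\|_2$, so that
$-\nabla R(\theta')^\top\delta\le T$. Cauchy--Schwarz and the first inequality
give
\[
T^2\le\Bigl(\sum_i\frac{h_i'b_i^2}{1+|b_i|}+\lambda\|\delta\|_2^2\Bigr)
\Bigl(\sum_ih_i'\beta_i^2(1+|b_i|)+\lambda\|z\|_2^2\Bigr)\le T\,(V+\tau T).
\]
Hence $T\le V/(1-\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beyond}]
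Apply Lemma~\ref{lem:cert} at $\theta'=\theta_0$ and use \eqref{eq:opt}.
\end{proof}

\subsection{The cone for self-loss}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Apply Lemma~\ref{lem:reduce} with $z=u$, $\delta=\Delta$ and $\tau=r$. Here
$m=(1-\gamma)\I$ and $u^\top\nabla\Phi(\Delta)=\I$. So $\psi=\varphi'(b)$ has
mean $s=r/(1-\gamma)$. By \eqref{eq:prof}, $b\psi\ge|\psi|\log(1+|\psi|)$, and
the right side is convex in $\psi$. Jensen's inequality gives
\[
\I^*\ge A\ge\frac m{r^2}\,\E[b\psi]\ge\frac m{r^2}\,s\log(1+s)
=\frac{\I}{r}\log(1+s).
\]
This is \eqref{eq:conelow}. Its coefficient is at least $1$ exactly when
$\gamma\ge1-r/(e^r-1)$. Since $\log(1+s)\ge2s/(2+s)$, the coefficient is at
least $1/(1-\gamma+r/2)$, so $r\le2\gamma$ suffices.

Under Assumption~\ref{as:gen} alone, Cauchy--Schwarz gives
$\nu^2\ge(g^\top u)^2/(u^\top H_Ru)=\I/(1-\gamma)$. The stated lower bound then
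follows from $\I^*\ge A$ and \eqref{eq:Alow}.

Now let $\rho<1$. The sublevel set defining $\eta$ is compact. On it
$\Psi(\delta)=O(\|\delta\|_2^2)$, so $\eta<\infty$ by \eqref{eq:growth}. The set
contains all small positive multiples of any $\delta$ with $g^\top\delta>0$.
Hence $\delta^\top H_S\delta\le\eta\,\delta^\top H_R\delta$ for those $\delta$,
and by symmetry and continuity for all $\delta$. It follows that
$H\preceq(1+\eta)H_R$ and $\nu^2\le(1+\eta)\I$. The set also contains $\Delta$,
so $\I^*=A+\Psi(\Delta)\le A+\eta D$. Theorem~\ref{thm:newton} now gives
\eqref{eq:coneup}, with the constants for the relevant assumption.
\end{proof}

\subsection{Individual predictions}

\begin{proof}[Proof of Corollary~\ref{cor:loo}]
Both $g$ and $H_Su$ are multiples of $x_W$, so $H_Su$ is a multiple of $g$.
Taking the inner product with $u$ shows that $H_Su=\gamma g$. Thus
$H_Ru=(1-\gamma)g$, so $v=u/(1-\gamma)$ and $\nu^2=\I/(1-\gamma)$. The ratio in
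the statement equals $A/\I$, and \eqref{eq:Alow} and \eqref{eq:Aup} apply.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fourth}]
Let $a_i=x_i^\top v$, and let $\varphi_i$ be the profile of $\phi_i$ at
$\theta_0$, so that $\tilde h_i=h_i\varphi_i''(a_i)$. Then
\[
-\nabla R(\tilde\theta)=H_Rv-\nabla\Phi(v)=\sum_i\tilde h_i\beta_ix_i,
\qquad \beta_i=\frac{a_i-\varphi_i'(a_i)}{\varphi_i''(a_i)} .
\]
Since $|a_i|\le1$, we have $\varphi_i''(sa_i)\le e^{1-s}\varphi_i''(a_i)$ for
$s\in[0,1]$. So \eqref{eq:self} gives
$|\beta_i|\le a_i^2\int_0^1(1-s)e^{1-s}ds=a_i^2\le\rho^2$. Apply
Lemma~\ref{lem:cert} at $\tilde\theta$ with $z=0$ and $\tau=\rho^2$. It gives
the first inequality, and also $-\nabla R(\tilde\theta)^\top\xi\le Q$.

In case (L), the verification of Assumption~\ref{as:gen} in
Lemma~\ref{lem:reduce} works at any base point with the same $N$. We use it at
$\tilde\theta$ with $\delta=\xi$. Since $\tilde\theta+\xi$ minimizes $R$,
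\[
|z^\top(\nabla R(\tilde\theta)+\tilde H\xi)|\le
N(z)\bigl(R(\tilde\theta+\xi)-R(\tilde\theta)-\nabla R(\tilde\theta)^\top\xi\bigr)
\le N(z)\,Q .
\]
The matrix $\tilde H\succeq e^{-\rho}H_R$ is invertible, and we take
$z=\tilde H^{-1}x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:most}]
Keep the notation $a_i=x_i^\top v$. We have
$e^{-1/2}\le\tilde h_i/h_i\le e^{1/2}$, so $Q\le\frac43e^{1/2}\rho^2\nu^2$. A
point with $|x_i^\top\xi|>\epsilon|a_i|$ contributes at least
$\frac45e^{-1/2}\epsilon^2h_ia_i^2$ to the left side of the first inequality of
Proposition~\ref{prop:fourth}. These points therefore have mass at most
$\frac{5e}3\rho^2/\epsilon^2\le5\rho^2/\epsilon^2$.

Next, $v-u=H^{-1}H_Sv$. The matrix $H^{-1}H_S=I-H^{-1}H_R$ is self-adjoint in
the $H_R$ inner product, and its eigenvalues lie in $[0,\bar\gamma]$. Hence
$\sum_ih_i(x_i^\top(v-u))^2\le\bar\gamma^2\nu^2$. So the points with
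$|x_i^\top(v-u)|>\epsilon|a_i|$ have mass at most $\bar\gamma^2/\epsilon^2$.
Points with $a_i=0$ have no mass. At every other point, both
$x_i^\top\Delta/a_i$ and $x_i^\top u/a_i$ lie in $[1-\epsilon,1+\epsilon]$.
\end{proof}

\section{Extremal examples}\label{app:examples}

In this section $\lambda=0$, labels are in $\{0,1\}$, and the loss is
$\log(1+e^{x^\top\theta})-y\,x^\top\theta$. Let $\sigma$ be the sigmoid. The
Taylor remainder of the loss at logit $a$ is
\[
J(a,b)=\log(1+e^{a+b})-\log(1+e^a)-\sigma(a)b,
\]
for either label. As $a\to\pm\infty$,
\begin{equation}\label{eq:tail}
J(a,b)/\sigma'(a)\to e^{\mp b}-1\pm b,
\end{equation}
and the derivatives in $b$ converge as well.

\subsection{From weighted designs to datasets}

A \emph{design} consists of vectors $\theta_0$ and $\Delta\ne0$ and two finite
lists of features $x_j$ with real weights $n_j>0$. The retained list spans
$\R^d$, and the deleted list may be empty. Summing
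$n_jJ(x_j^\top\theta_0,x_j^\top\delta)$ over each list defines $\Phi(\delta)$
and $\Psi(\delta)$. We put $g=\nabla\Phi(\Delta)$, $H_R=\nabla^2\Phi(0)$,
$H_S=\nabla^2\Psi(0)$ and $\I^*=g^\top\Delta+\Psi(\Delta)$, and define the other
quantities from these. We call $n_j\sigma'(x_j^\top\theta_0)$ the
\emph{curvature} of feature $j$.

\begin{lemma}\label{lem:realize}
For every design there are unweighted logistic regression problems, indexed by
$m\to\infty$, with the following property. After the objective is divided by
$m$, the quantities $\Delta$, $g$, $H_R$, $H_S$, $\Phi(\Delta)$ and $\I^*$
converge to those of the design, and hence so do $\nu$, $\I$, $\rho$, $r$ and
$\gamma$. If the design has $\Psi=\eta_0\Phi$, then also $\eta\to\eta_0$.
\end{lemma}

\begin{proof}
Place $\lceil mn_j\rceil$ points at each listed feature. At a retained feature,
give label $1$ to $\lfloor mn_j\sigma(x_j^\top(\theta_0+\Delta))\rfloor$ of them
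and label $0$ to the rest. Label the deleted points arbitrarily. Let $q=O(m)$ be
the gradient at $\theta_0$ of the total loss so far.

Add to $W$ a further $m^2$ points with feature $sq$ and label $1$. Their total
gradient at $\theta_0$ is $-m^2s\,\sigma(-sq^\top\theta_0)\,q$. For large $m$,
the intermediate value theorem gives $s\in(0,3/m^2)$ for which this equals $-q$.
Then $\theta_0$ minimizes the full objective. The added points have total
Hessian of norm at most $m^2s^2\|q\|_2^2/4=O(1)$ everywhere.

After division by $m$, the Hessians of $R$ and $S$ therefore converge uniformly
to those of the design. The function $R/m$ and its gradient converge locally
uniformly. The limit is strictly convex, has gradient $-g$ at $\theta_0$, and is
minimized at $\theta_0+\Delta$. By convexity the minimizers converge, and the
sublevel sets defining $\eta$ are eventually contained in one ball. On this ball
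the limiting $\Phi$ is at least a positive multiple of $\|\delta\|_2^2$. Both
normalized remainders differ from their limits by $o(1)\|\delta\|_2^2$. All the
claims follow.
\end{proof}

Our bounds are unchanged when the objective is rescaled. By a diagonal argument,
it is enough to approach them with designs.

\subsection{Attaining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $s=r/(1-\gamma)$, $\theta_0=(-L,1)$ and $\Delta=(\log(1+s),0)$, where
$L\to\infty$. Retain the feature $(1,0)$ with curvature $1-\gamma$ and the
feature $(0,1)$ with curvature $L^3$. If $\gamma>0$, delete the feature
$(L,L^2)$ with weight $4\gamma/L^2$; its logit is $0$. By \eqref{eq:tail},
$g=(g_1,0)$ with $g_1\to(1-\gamma)s=r$. Also
\[
H=\begin{pmatrix}1&\gamma L\\ \gamma L&\gamma L^2+L^3\end{pmatrix},
\]
so $u_1\to r$ and $u_2=O(L^{-2})$. Therefore $N(u)\to r$, $\I\to r^2$ and
$u^\top H_Su=\gamma(u_1+Lu_2)^2\to\gamma r^2$, so the parameters have the
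required limits. Since $J(0,b)\le|b|/2$, we have $\Psi(\Delta)=O(1/L)$. So both
$\I^*$ and $g^\top\Delta$ tend to $r\log(1+s)$, which matches
\eqref{eq:conelow}. Moreover $v\to(s,0)$ and $\nu^2\to rs$, which matches
\eqref{eq:Alow} at $\rho=s$.

(b) First take $d=1$, a single retained feature $x=1$ of curvature $1$,
$\theta_0=L\to\infty$, and $\Delta=-\log(1-\rho)$. In the limit $g=v=\rho$, so
$A/\nu^2=-\log(1-\rho)/\rho$. This settles $\rho\le\rho_0$. Together with
\eqref{eq:Aup}, it also shows that $C(\rho)\ge-\log(1-\rho)/\rho$ for all
$\rho<1$.

For $\rho_0<\rho<1$, let $b_1=\log\zeta$ and $b_2=1+t_0$, and let $b_3$ be
large. Then $b_1<t_0<b_2<b_3$. Put
\[
\psi_1=e^{b_1}-1>\rho,\qquad \psi_2=1-e^{-b_2}=\rho_0<\rho,\qquad
\psi_3=1-e^{-b_3}>\rho .
\]
Let $\pi$ be the probability vector proportional to
\[
\Bigl(\frac{b_3-b_2}{\psi_1-\rho},\ \frac{b_1-b_3}{\psi_2-\rho},\
\frac{b_2-b_1}{\psi_3-\rho}\Bigr).
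\]
Its entries are positive, and
\begin{equation}\label{eq:pi}
\sum_j\pi_j(\psi_j-\rho)=\sum_j\pi_jb_j(\psi_j-\rho)=0 .
\end{equation}
Retain the features $x_j=(1,b_j)$ with curvatures $\pi_j$, and take
$\theta_0=L(-t_0,1)$ and $\Delta=(0,1)$. As $L\to\infty$, the first logit tends
to $-\infty$ and the other two tend to $+\infty$. By \eqref{eq:tail} and
\eqref{eq:pi},
\[
g\to\sum_j\pi_j\psi_jx_j=\rho\sum_j\pi_jx_j=H_R\,(\rho,0)^\top .
\]
So in the limit $v=(\rho,0)$, $N(v)=\rho$ and $A/\nu^2=\sum_j\pi_jb_j/\rho$.
Equation \eqref{eq:pi} also gives
\[
(1-\rho)\Bigl(\sum_j\pi_jb_j-t_0\Bigr)=\sum_j\pi_j(b_j-t_0)(1-\psi_j).
\]
By \eqref{eq:t0}, $(b_j-t_0)(1-\psi_j)=1-\rho_0$ for $j=1,2$. As $b_3\to\infty$,
both $\pi_3$ and the third summand tend to $0$. Hence
$\sum_j\pi_jb_j\to t_0+(1-\rho_0)/(1-\rho)=\rho\,C(\rho)$.

(c) In the designs of (b), let the deleted list be the retained list with its
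weights multiplied by $\eta$ (empty if $\eta=0$). Then $\Psi=\eta\Phi$,
$\nu^2=(1+\eta)\I$ and $\I^*=A+\eta D$. Put $K_*=(C(\rho)-1)/\rho$. At $x=g$,
\[
\frac{|x^\top(\Delta-v)|}{\nu^2N(H_R^{-1}x)}=\frac{|A-\nu^2|}{\nu^2N(v)}\to K_* .
\]
By \eqref{eq:close}, $\liminf D/\nu^2\ge K_*$, and so
$\liminf\I^*/\I\ge(1+\eta)(C(\rho)+\eta K_*)$. For $\rho\le3/4$ we have
$K_*=K(\rho)$. (At the endpoint $3/4$, approach $\rho$ from below.) For larger
$\rho$,
\[
\frac{K_*}{K(\rho)}=\frac{1-1/C(\rho)}{\rho}\ge\frac12,
\]
because $C(\rho)\ge-\log(1-\rho)/\rho\ge2/(2-\rho)$. This ratio tends to $1$ as
$\rho\to1$.

(d) Take $n$ points with $x=1$, exactly one of which has label $1$, and delete
that point. The fitted probability is $p=1/n$. So $g=p-1$,
$H_R=(n-1)p(1-p)$ and $\rho=n/(n-1)$. All retained labels are $0$, so $R$ has no
minimizer.
\end{proof}

\subsection{A problem with no admissible ellipsoid}

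\begin{proof}[Proof of Proposition~\ref{prop:sep}]
At each standard basis vector $\mathbf e_j$ of $\R^d$, place $2m$ points with
label $1$ and $m$ points with label $0$. Delete one point with label $0$ at each
$\mathbf e_j$. Then $\theta_0=(\log2)\mathbf 1$, $g=\frac23\mathbf 1$,
$H=\frac{2m}3I$, $H_R=\frac29(3m-1)I$ and $\Psi=\Phi/(3m-1)$. This gives the
stated values of $r$, $\rho$, $\eta$ and $B\nu$. In each coordinate,
\[
\Delta_j=\log\frac m{m-1}>\frac2{2m-1}>\frac3{3m-1}=v_j .
\]
So $\nabla R(\theta_0+v)=q\mathbf 1$ for a number $q\ne0$ that depends only
on~$m$.

Suppose that \eqref{eq:rh} holds. Replace $(\Sigma,r_0,C_h)$ by
$(\Sigma/C_{\rm op},\,r_0/\sqrt{C_{\rm op}},\,C_h\sqrt{C_{\rm op}})$, so that
$C_{\rm op}=1$. The Hessian of $R$ is diagonal, and its $j$th entry is at most
$\min\{m,\,3m\exp(-\mathbf e_j^\top\theta)\}$. The ellipsoid contains
$\theta_0+v+s\mathbf e_1$ with $s=r_0/\sqrt{\Sigma_{11}}$. Hence
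$\Sigma_{11}\le3me^{-s}$, and
\[
r_0^2=s^2\Sigma_{11}\le3ms^2e^{-s}\le2m .
\]
On the other hand, $\Sigma\preceq mI$, and
$\nabla R(\theta_0+v)=\int_0^1(\nabla^2R(\theta_0+tv)-H_R)v\,dt$. Therefore
\[
C_h^2\ge\|q\mathbf 1\|_{\Sigma^{-1}}^2\ge dq^2/m .
\]
For $d\ge2m^2/q^2$ this contradicts $C_h<r_0$.
\end{proof}

\end{document}
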